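# Limit Equations for Distributed Stochastic Approximation Algorithms Without a Connectivity Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Small gain limits of the distributed algorithm $X_{n+1}=A_nX_n+\epsilon B_n(X_n)$ are obtained on bounded intervals of rescaled time, without assuming that the processors are connected. The dimension is fixed and the $A_n$ are random stochastic matrices. The observations satisfy continuity and linear growth bounds with uniformly integrable coefficients. A condition on the minors of the products of the $A_n$ is necessary and sufficient for the network to reduce, with bounded variation, to $\kappa$ coordinates. Under this condition, suitably sampled reduced iterates converge weakly along subsequences to solutions of a measure driven differential equation.

The limit is identified in two cases, with no restriction on who communicates with whom. For stationary ergodic data not depending on $\epsilon$, it is an ODE, and the convergence holds w.p.1 if the ODE has unique solutions. For i.i.d. data whose law depends on $\epsilon$ in any way, and for regenerative data with short cycles, it is (along subsequences) an ODE with a linear coupling term and Poisson averaging jumps. Every such equation with locally Lipschitz drift of linear growth occurs. The Kushner–Yin theorem corresponds to the case where all processors agree.

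## 1. Introduction

In [1], Kushner and Yin studied a network of processors, each of which runs a stochastic approximation and at random times averages its state with states received from the others. The model is due to Tsitsiklis; see [2]. Their main result [1, Theorem 3.1] says that, as the gain $\epsilon$ tends to zero, all the processors follow one solution of an averaged ODE. It requires each processor to reach every other one within a fixed number of steps, with a conditional probability bounded away from zero. It also requires nonzero weights to be bounded below, and the noise to have four moments and to be independent of the communications.

Several of these conditions have since been weakened. Stanković, Ilić and Stanković [3] obtain the ODE for broadcast gossip on a strongly connected graph. Bianchi, Fort and Hachem [4] and Morral, Bianchi and Fort [5] treat decreasing gains. In [5] the matrices can depend on the state and on the current observation, provided that they contract the disagreement in mean square. Aghajan and Touri [6] allow dependent matrices which are connected and column stochastic in conditional mean. In all of this work a hypothesis forces the processors to agree. The work on clustered networks [7]–[9] allows several groups, but the groups are given in advance and each is assumed to be well connected. A Poisson driven equation is used in [10] as a model for sparse communication.

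A network can be reducible, its groups can move, and its links can be used at rates which scale with $\epsilon$ in different ways. We ask what the limit is when no such structure is prescribed. The observations are assumed throughout to satisfy (C2.1) below, a continuity and linear growth condition of first moment type. The results are as follows.

1. Theorem 3.1 replaces connectivity by a condition on minors. The condition is necessary and sufficient for a reduction to $\kappa$ coordinates with bounded variation, and it yields a limit equation along subsequences. No independence, stationarity or lower bound on the weights is used. By Theorem 3.2, the condition always holds along subsequences if the communications are stationary and mix in $o(1/\epsilon)$ steps.
2. Theorem 4.1 gives an ODE limit and contains [1, Theorem 3.1]. By Theorem 4.2, a limit ODE exists for *all* stationary ergodic data not depending on $\epsilon$. The algorithm follows it w.p.1 if its solutions are unique.
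3. Theorem 5.1 classifies the subsequential limits for i.i.d. data, and for regenerative data with short cycles, under arbitrary dependence on $\epsilon$.
4. For i.i.d. data with self-weights bounded below, Theorem 6.1 computes the groups and the drift from the mean matrix.

Some of the ideas come from elsewhere. Ramsey's theorem is a standard way of finding idempotents in semigroups (see [11]). Goodman [12] used the determinant as a clock for nonhomogeneous Markov chains. The frames of Section 4 are a form of the decompositions of Blackwell [13] and, for stationary matrices, of Nawrotzki and Cogburn (see [14]). Finite groups like the one in Section 5 are familiar from random walks on semigroups with a fixed step law [15]. The pairs $(Q,\Lambda)$ of that section occur in Crane's classification of exchangeable Feller processes [16]. The quadratic function in Section 6 is the comparison function of Touri and Nedić [17].

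Section 2 contains the estimates, and Sections 3 to 6 treat the four items above in order. Examples and limitations are discussed in Section 7. The facts on weak convergence which we use are stated in the Appendix.

**The algorithm.** The states of $q$ processors, each of dimension $r$, are stacked in a vector $X_n\in\mathbb R^N$, $N=qr$, and

$$X_{n+1}=A_nX_n+\epsilon B_n(X_n).\tag{1.1}$$

Here $A_n$ is a random stochastic matrix and $B_n(\cdot)$ is a random function. We call $\{A_n,B_n\}$ the *data*. The data may depend on $\epsilon$, but $X_0$ does not. In [1], $A_n$ has a special block form and $B_n(X)=B(X,\xi_n)$. If the update precedes the averaging, replace $B_n$ by $A_nB_n$.

A matrix, square or not, is *stochastic* if it is nonnegative with unit row sums. The symbol $|\cdot|$ denotes the $\ell_\infty$ norm of a column vector and the largest absolute row sum of a matrix. Define

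$$\Phi(n,k)=A_{n-1}\cdots A_k,\qquad \Phi(k,k)=I,\qquad \Phi[t,s]=\Phi(\lfloor t/\epsilon\rfloor,\lfloor s/\epsilon\rfloor).$$

The gain runs through a sequence tending to zero. Limits of random variables are in probability unless otherwise stated, and $\Rightarrow$ denotes weak convergence.

## 2. Preparatory Estimates

**Products of stochastic matrices.** For a matrix $S$, define

$$d_k(S)=\max_{\mathcal I}\sum_{\mathcal J}|\det S_{\mathcal I\mathcal J}|,$$

where $\mathcal I$ and $\mathcal J$ range over the sets of $k$ rows and $k$ columns. Set $d_k(S)=0$ if $S$ has fewer than $k$ rows or columns.

**Lemma 2.1.**

(a) *$d_k(SS')\le d_k(S)d_k(S')$ and $d_k(S)\le|S|^k$.*

(b) *For stochastic $S,S'$, we have $|d_k(S)-d_k(S')|\le k|S-S'|$. Also, $d_k(S)=1$ if and only if $S$ has $k$ rows with pairwise disjoint supports.*

(c) *For each $\kappa\times\kappa$ stochastic $M$ there is a permutation matrix $g$ with $|M-g|\le10\kappa(1-|\det M|)$.*

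(d) *An idempotent stochastic matrix $Z$ of rank $\kappa$ has the form $H\Pi$, where $H$ and $\Pi$ are stochastic and $\Pi H=I_\kappa$. It has $d_k(Z)=1$ for $k\le\kappa$ and $d_k(Z)=0$ for $k>\kappa$. The set $\mathcal Z_\kappa$ of these $N\times N$ matrices is compact.*

**Proof.** The number $d_k(S)$ is the norm of the $k$th compound matrix, so the Cauchy–Binet formula gives the first inequality. If $s_1,\dots,s_k$ are the rows in $\mathcal I$, then

$$\sum_{\mathcal J}|\det S_{\mathcal I\mathcal J}|\le\sum_{j_1,\dots,j_k\ \rm distinct}\ \prod_a|s_a(j_a)|\le\prod_a\sum_j|s_a(j)|.$$

This completes (a). Changing one row at a time gives the Lipschitz bound in (b). For stochastic rows, the second inequality in the display is an equality exactly when the supports are disjoint, and then so is the first. This proves (b).

For (c), let $\theta=1-|\det M|$. By Hadamard's inequality, $(\det M)^2\le\prod_a\max_bM_{ab}$. Thus each row has an entry of at least $1-2\theta$, and some zero-one stochastic matrix $g$ has $|M-g|\le4\theta$. If $g$ is not a permutation, then $\det g=0$ and (b) gives $1-\theta\le4\kappa\theta$. In that case $|M-I|\le2\le10\kappa\theta$.

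For (d), note that $Z=\lim Z^n$. Take the rows of $\Pi$ to be the invariant laws of the recurrent classes of $Z$, and the columns of $H$ to be the absorption probabilities. The rows of $\Pi$ are rows of $Z$ and have disjoint supports, which gives the values of $d_k$. Compactness holds because the rank equals the trace. Q.E.D.

By (a), $d_k$ of a product of stochastic matrices is at most $d_k$ of any string of consecutive factors. This will be used without comment.

**Lemma 2.2.** *For each $\eta>0$ there is an integer $p=p(\eta,N)$ with the following property. For any stochastic $A_n$ and any $n_0\le\dots\le n_p$, some $\Phi(n_b,n_a)$ with $a<b$ is within $\eta$ of an idempotent stochastic matrix.*

**Proof.** By compactness, there is a $\theta>0$ such that any stochastic $S$ with $|S^2-S|\le2\theta$ is within $\eta$ of an idempotent one. Partition the stochastic matrices into finitely many sets of diameter at most $\theta$. Color the pair $a<b$ by the set containing $\Phi(n_b,n_a)$. For large $p$, Ramsey's theorem gives $a<b<c$ such that $S=\Phi(n_b,n_a)$, $S'=\Phi(n_c,n_b)$ and $S'S$ lie in one set. Then $|S^2-S|\le|S-S'|+|S'S-S|\le2\theta$. Q.E.D.

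**The observations.** Fix finite nondecreasing functions $\omega_R$, $R>0$, with $\omega_R(0+)=0$. Say that a function $B$ has *size* $\gamma$ if

$$|B(X)|\le\gamma(1+|X|),\qquad |B(X)-B(X')|\le\gamma\,\omega_R(|X-X'|)\quad\text{for }|X|,|X'|\le R,$$

for all $R$. Sizes add under sums, and are preserved by composition on either side with a stochastic matrix. We use the following assumption.

**(C2.1)** *$B_n$ has size $\beta_n$, where the random variables $\beta_n\ge0$ satisfy, for each $T$,*

$$\lim_{K\to\infty}\limsup_\epsilon\ E\,\epsilon\sum_{n\le T/\epsilon}(\beta_n-K)^+=0.$$

Uniform integrability of the $\beta_n$ is sufficient. Define $\Gamma^\epsilon(t)=\int_0^t\beta_{\lfloor s/\epsilon\rfloor}ds$.

**Lemma 2.3.** *Assume (C2.1). Then $\{\Gamma^\epsilon\}$ is tight in $C[0,\infty)$, its limits are absolutely continuous, and $\max_{n\le T/\epsilon}|X_n|$ is tight. If the random variables $u_n\ge0$ are bounded by a constant and $\epsilon\sum_{n\le T/\epsilon}u_n\to0$, then $\epsilon\sum_{n\le T/\epsilon}\beta_nu_n\to0$.*

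**Proof.** The inequality $\beta_n\le K+(\beta_n-K)^+$ gives the tightness of $\Gamma^\epsilon$ and the last assertion. For a continuous nondecreasing $\gamma$, consider the supremum of $\int_Ud\gamma-K\,\mathrm{length}(U)$ over finite unions $U$ of intervals in $[0,T]$. It is nonnegative, lower semicontinuous in $\gamma$ and decreasing in $K$. By (C2.1) and Fatou's lemma, its value at a limit $\Gamma$ tends to zero w.p.1 as $K\to\infty$. This is absolute continuity. Finally, $1+|X_n|\le(1+|X_0|)\exp\Gamma^\epsilon(\epsilon n)$. Q.E.D.

In estimates on $[0,T]$ we can therefore work on the event that $|X_n|\le R$ for $n\le(T+1)/\epsilon$. There,

$$|X_n-\Phi(n,k)X_k|\le(1+R)\,[\Gamma^\epsilon(\epsilon n)-\Gamma^\epsilon(\epsilon k)].\tag{2.1}$$

**A reduced recursion.** Each of the later proofs leads to random times $0\le t_0<t_1<\cdots\to\infty$ and a recursion

$$y_{j+1}=M_jy_j+f_j(y_j)+e_j\tag{2.2}$$

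in some $\mathbb R^\kappa$. Here $M_j$ is stochastic and $f_j$ has size $\gamma_j=\Gamma^\epsilon(t_{j+1})-\Gamma^\epsilon(t_j)$. Call (2.2) *admissible* if, for each $T$, $\max_{t_j\le T}|y_j|$ is tight and

$$t_0+\max_{t_j\le T}(t_{j+1}-t_j)\to0,\qquad\sum_{t_j\le T}|e_j|\to0.$$

Define

$$y^\epsilon(t_j)=y_j,\qquad L^\epsilon(t_j)=\sum_{i<j}(M_i-I),\qquad F^\epsilon(t_j,y)=\sum_{i<j}f_i(y).$$

All three are constant in $t$ on $[0,t_0]$. On $[t_j,t_{j+1})$ the first two are constant and the third is interpolated linearly.

**Lemma 2.4.** *Assume (C2.1). Let (2.2) be admissible and let $\{L^\epsilon\}$ be tight in $D[0,\infty)$. Then the pair $(y^\epsilon,L^\epsilon)$ is tight in $D[0,\infty)$, and $F^\epsilon$ is tight for locally uniform convergence. In any joint limit, $F(t,y)=\int_0^tf(s,y)\,ds$, where $f(s,\cdot)$ has a locally integrable size, and*

$$y(t)=y(0)+\int_0^tf(s,y(s))\,ds+\int_{(0,t]}dL(s)\,y(s-).\tag{2.3}$$

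**Proof.** *Part 1.* A stochastic $M$ satisfies $|M-I|\le2\,\mathrm{tr}(I-M)$. Hence the variation of $L^\epsilon$ on $(s,t]$ is at most $2\kappa|L^\epsilon(t)-L^\epsilon(s)|$, and any limit $L$ has locally bounded variation. If $|y^\epsilon|\le R$ on $[0,T]$, then, uniformly in $s<t\le T$,

$$|y^\epsilon(t)-y^\epsilon(s)|\le2\kappa R\,|L^\epsilon(t)-L^\epsilon(s)|+(1+R)[\Gamma^\epsilon(t)-\Gamma^\epsilon(s)]+o(1).$$

By (A1), the pair is tight. The function $F^\epsilon(t,\cdot)-F^\epsilon(s,\cdot)$ has size $\Gamma^\epsilon(t)-\Gamma^\epsilon(s)+o(1)$, so $F^\epsilon$ is tight by the Arzelà–Ascoli theorem.

In a joint limit, $F(t,\cdot)-F(s,\cdot)$ has size $\Gamma(t)-\Gamma(s)$. So $F(\cdot,y)$ is absolutely continuous. For almost every $s$, both $\Gamma'(s)$ and $\partial_sF(s,y)$ exist for all rational $y$. At such an $s$ the difference quotients are equicontinuous in $y$. Thus $f(s,y)=\partial_sF(s,y)$ exists for all $y$ and has size $\Gamma'(s)$.

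*Part 2.* By (A2), suppose that all the convergences hold w.p.1, and fix a sample point. After time changes which tend to the identity, $(y^\epsilon,L^\epsilon)\to(y,L)$ uniformly on $[0,T]$. The continuous limits $F$ and $\Gamma$ are not affected. Summing (2.2) gives

$$y^\epsilon(t)=y^\epsilon(0)+\sum_{t_{j+1}\le t}f_j(y^\epsilon(t_{j+1}-))+\int_{(0,t]}dL^\epsilon(s)\,y^\epsilon(s-)+o(1).$$

Let $z$ be a step function with finitely many steps and $\sup_{[0,T]}|y-z|\le h<1$. For small $\epsilon$, replacing $y^\epsilon$ by $z$ in the sum and the integral changes them by at most a constant times $h+\omega_{R+1}(2h)$. A bound of the same form holds in (2.3). After the replacement, the two terms are, up to $o(1)$, fixed finite sums of increments of $F^\epsilon$ and $L^\epsilon$. They converge to $\int_0^tf(s,z(s))ds$ and $\int_{(0,t]}dL(s)z(s-)$. Now let $h\to0$. Q.E.D.

## 3. Convergence: The Limit Equation

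Fix an integer $\kappa$ with $1\le\kappa\le N$. The following two conditions take the place of connectivity.

**(C3.1)** *$d_{\kappa+1}(\Phi[t,s])\to0$ for all $0\le s<t$.*

**(C3.2)** *For each $T$, with the supremum taken over all finite sequences $0\le s_0<s_1<\dots\le T$,*

$$\lim_{K\to\infty}\ \sup\ \limsup_\epsilon\ P\Big\{\sum_i\big(1-d_\kappa(\Phi[s_{i+1},s_i])\big)>K\Big\}=0.$$

**Remark.** The first condition says that at most $\kappa$ independent values survive an interval of rescaled time. The second says that $\kappa$ values are mixed with each other only by a bounded total amount. The first is empty if $\kappa=N$, and the second if $\kappa=1$.

**Definition.** Suppose that for each $\epsilon$ we have random integers $0\le\sigma_0\le\tau_0<\sigma_1\le\tau_1<\cdots$, and random stochastic matrices $H_j$ ($N\times\kappa$) and $\Pi_j$ ($\kappa\times N$) with $\Pi_jH_j=I$. Call $[\sigma_j,\tau_j)$ the $j$th *window*, and set

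$$\eta_j=|\Phi(\tau_j,\sigma_j)-H_j\Pi_j|,\qquad M_j=\Pi_{j+1}\Phi(\sigma_{j+1},\tau_j)H_j.$$

These objects form a *reduction of order $\kappa$* if the following hold for each $T$, where $j$ ranges over $\epsilon\sigma_j\le T$:

- (R1) $\epsilon\sigma_0+\max_j\epsilon(\sigma_{j+1}-\sigma_j)\to0$;
- (R2) $\sum_j[\epsilon(\tau_j-\sigma_j)+\eta_j]\to0$;
- (R3) $\sum_j|M_j-I|$ is tight.

Given a reduction, set $t_j=\epsilon\tau_j$ and $y_j=\Pi_jX_{\sigma_j}$. Define

$$G_n=\Phi(n,\tau_j)H_j\quad(\tau_j\le n<\tau_{j+1}),\qquad f_j(y)=\epsilon\sum_{n=\tau_j}^{\sigma_{j+1}-1}\Pi_{j+1}\Phi(\sigma_{j+1},n+1)B_n(G_ny),$$

and let (2.2) define $e_j$.

**Theorem 3.1.** *Assume (C2.1).*

(a) *A reduction of order $\kappa$ exists if and only if (C3.1) and (C3.2) hold. It can be constructed from the matrices $A_n$ alone.*

(b) *For any reduction, (2.2) is admissible and, for each $T$,*

$$\max_{\tau_0\le n\le T/\epsilon}|X_n-G_ny^\epsilon(\epsilon n)|\to0.\tag{3.1}$$

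(c) *Given a reduction, each subsequence has a further subsequence along which some windows can be deleted so that the rest form a reduction with $((y^\epsilon,L^\epsilon),F^\epsilon)\Rightarrow((y,L),F)$. The limit satisfies (2.3). The matrix $L$ has zero row sums and nondecreasing off-diagonal entries.*

**Remark.** Since $\Pi_jH_j=I$, the matrix $H_j$ contains the $\kappa$ unit rows. So, up to a vanishing error, the components of $y_j$ are $\kappa$ actual components of $X_{\tau_j}$. By (3.1), all components of $X_n$ are close to convex combinations of these until the next window ends. The $A_n$ are allowed to depend on the iterates.

**Proof.** *Part 1. Construction of a reduction.* Assume (C3.1) and (C3.2). Fix an integer $m$ with $m^2\ge2N$, and put $\eta=m^{-2}$. For each $0\le i<m^2$, apply Lemma 2.2 to the integers $\lfloor s/\epsilon\rfloor$, where $s$ runs through $p+1$ equally spaced points of $[i/m,\,i/m+\eta]$. This gives a window whose product is within $\eta$ of an idempotent $Z_i$. The choices are from finite or compact sets and can be made measurably.

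If $Z_i$ has rank greater than $\kappa$, then the product over the window has $d_{\kappa+1}\ge1/2$. There are finitely many candidate windows. So, by (C3.1), with probability tending to one this occurs for no $i$. Set

$$u_i=1-d_\kappa\big(\Phi[(i+2)/m,\,i/m]\big),\qquad U_T=\sum_{i\le m(T+2)}u_i.$$

If $Z_i$ has rank less than $\kappa$, then $u_i\ge1/2$. Keep only the windows for which $Z_i$ has rank $\kappa$, and factor $Z_i$ as in Lemma 2.1(d). At most $2U_T$ windows with $i\le m(T+2)$ are discarded. To get an infinite sequence, add an empty window, with arbitrary $H_j,\Pi_j$, at each integer beyond $m/\epsilon$.

Suppose that two consecutive kept windows $j,j+1$ come from $i,i+1$. Then $\Phi(\tau_{j+1},\sigma_j)$ is within $2\eta$ of $H_{j+1}M_j\Pi_j$, whence

$$1-|\det M_j|\le u_i+2\kappa\eta.$$

For a permutation $g$, replacing $(H_{j+1},\Pi_{j+1})$ by $(H_{j+1}g,\,g^{-1}\Pi_{j+1})$ replaces $M_j$ by $g^{-1}M_j$. By Lemma 2.1(c), we can do this for $j=0,1,\dots$ in turn so that $|M_j-I|\le10\kappa(1-|\det M_j|)$. For an $M_j$ which spans a discarded window, use $|M_j-I|\le2$.

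Now let $m>\max(T+3,\,2U_T+2)$ and let $\epsilon$ be small. The quantities in (R1), (R2) and (R3) are then at most

$$(2U_T+2)/m,\qquad C/m,\qquad C(1+U_T),$$

respectively, where $C$ depends only on $T$ and $\kappa$. Splitting $U_T$ into its even and odd terms and using (C3.2), we get

$$\chi(T,K)\equiv\sup_m\limsup_\epsilon P\{U_T>K\}\to0\quad\text{as }K\to\infty.$$

Let $m=m_\epsilon\to\infty$ so slowly that the probability of a rank greater than $\kappa$ still tends to zero, and $P\{U_T>K\}\le\chi(T,K)+1/m$ for all integers $T,K\le m$. Then $U_T$ is tight, and (R1)–(R3) follow.

*Part 2. Necessity.* Given a reduction, define for $j<k$

$$M_{k,j}=\Pi_k\Phi(\sigma_k,\tau_j)H_j,\qquad V^\epsilon(t)=\sum_{t_{j+1}\le t}(|M_j-I|+\eta_{j+1}).$$

Replacing the products over the intermediate windows by $H_l\Pi_l$, one at a time, gives

$$|M_{k,j}-M_{k-1}\cdots M_j|\le\sum_{j<l<k}\eta_l,\qquad|M_{k,j}-I|\le V^\epsilon(t_k)-V^\epsilon(t_j).\tag{3.2}$$

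With probability tending to one, $\Phi[t,s]$ contains a whole window $j$. Then $d_{\kappa+1}(\Phi[t,s])\le(\kappa+1)\eta_j$, and (C3.1) follows.

Next fix $s_0<s_1<\dots\le T$, and let $h\le1$ be smaller than all the spacings. With probability tending to one, each $\Phi[s_{i+1},s_i]$ with $i\ge1$ is a string of factors of some $\Phi(\sigma_k,\tau_j)$ with $t_j\ge s_i-h$ and $t_k\le s_{i+1}+h$. Then

$$1-d_\kappa(\Phi[s_{i+1},s_i])\le1-|\det M_{k,j}|\le\kappa\,[V^\epsilon(s_{i+1}+h)-V^\epsilon(s_i-h)].$$

So the sum in (C3.2) is at most $1+3\kappa V^\epsilon(T+1)$. This bound is tight and does not depend on the $s_i$. Thus (a) is proved.

*Part 3. Proof of (b).* By (2.1),

$$r_j\equiv|X_{\tau_j}-H_jy_j|\le R\eta_j+(1+R)[\Gamma^\epsilon(\epsilon\tau_j)-\Gamma^\epsilon(\epsilon\sigma_j)].$$

By (R2) and Lemma 2.3, $\sum_{t_j\le T}r_j\to0$. For $\tau_j\le n<\tau_{j+1}$, (2.1) also gives

$$|X_n-G_ny_j|\le r_j+(1+R)\gamma_j\equiv\Delta_j.$$

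By (R1) and the tightness of $\Gamma^\epsilon$, we have $\max_{t_j\le T}\Delta_j\to0$. This is (3.1). Iterating (1.1) from $\tau_j$ to $\sigma_{j+1}$ and multiplying by $\Pi_{j+1}$ yields $|e_j|\le r_j+\gamma_j\omega_R(\Delta_j)$. Hence the recursion is admissible.

*Part 4. Proof of (c).* Several jumps of $L^\epsilon$ might approach one another. We delete windows so as to merge them. Since each $V^\epsilon(T)$ is tight, (A3) gives a subsequence along which the measures $dV^\epsilon$ converge in law. Let $V(t)$ be the limit mass of $[0,t]$. Only countably many times are atoms with positive probability. Choose $\theta>0$ such that no positive rational multiple of $\theta$ is among them.

For $h=\theta/m$ and each $i\ge1$, keep the last window with $t_j\le ih$, and delete the others. Let $\tilde V^\epsilon$ agree with $V^\epsilon$ at the kept times and be interpolated as $y^\epsilon$ is. For fixed $h$, the $i$th kept time tends to $ih$, and the value there is $V^\epsilon(ih)$. Therefore

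$$\tilde V^\epsilon\Rightarrow V\big(h\max(1,\lfloor\cdot/h\rfloor)\big)\quad\text{in }D[0,\infty).$$

By (A1) and right continuity at zero, the right side tends to $V$ in $D[0,\infty)$ as $h\to0$. So $\tilde V^\epsilon\Rightarrow V$ if $m\to\infty$ slowly enough.

By (3.2), the kept windows form a reduction, and the increments of its $L^\epsilon$ are bounded by those of $\tilde V^\epsilon$. Hence this $L^\epsilon$ is tight, and Lemma 2.4 applies. The stated properties of $L$ are inherited from $L^\epsilon$. Q.E.D.

**Mixing communications.** For a large class of networks the two conditions need not be checked.

**Theorem 3.2.** *For each $\epsilon$, let $\{A_n\}$ be stationary with strong mixing coefficients $\alpha^\epsilon(\cdot)$. Suppose that $\alpha^\epsilon(\lfloor t/\epsilon\rfloor)\to0$ for each $t>0$. Then each subsequence has a further subsequence along which, for some $\kappa$ and $C$ and all $t>0$,*

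$$E\,d_{\kappa+1}(\Phi[t,0])\to0,\qquad\limsup_\epsilon E\,[1-d_\kappa(\Phi[t,0])]\le Ct.\tag{3.3}$$

*Along it, (C3.1) and (C3.2) hold.*

**Proof.** Choose the subsequence so that $\phi_k(t)=\lim E\,d_k(\Phi[t,0])$ exists for all $k$ and all rational $t>0$. These functions are nonincreasing, with $\phi_1\equiv1$ and $\phi_{N+1}\equiv0$. Let $\kappa$ be the largest $k$ such that $\phi_k(s)>0$ for some $s$, and fix such an $s$.

The product $\Phi[2mt,0]$ contains $m$ strings of $\lfloor t/\epsilon\rfloor$ factors, separated by gaps of the same length. By Lemma 2.1(a) and the mixing condition, $\phi_\kappa(2mt)\le\phi_\kappa(t)^m$. For $t\le s/2$, take $m=\lfloor s/2t\rfloor\ge s/4t$. Then

$$1-\phi_\kappa(t)\le-\log\phi_\kappa(t)\le-(4t/s)\log\phi_\kappa(s).$$

For larger $t$, use $1\le2t/s$. Monotonicity now gives (3.3) for all real $t>0$. The two conditions follow by stationarity and Markov's inequality. Q.E.D.

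## 4. Data Not Depending on the Gain: The Limit ODE

In this section the data do not depend on $\epsilon$. Neither subsequences nor sampling will be needed.

**Definition.** A *frame* of order $\kappa$ is a sequence of random stochastic matrices $H_n$ ($N\times\kappa$) and $\Pi_n$ ($\kappa\times N$) such that

$$A_nH_n=H_{n+1},\qquad\Pi_{n+1}A_n=\Pi_n,\qquad\Pi_nH_n=I.$$

If a frame exists, then $\Pi_n\Phi(n,k)H_k=I$, so the sums in (C3.2) vanish. Moreover,

$$|\Phi(n,k)-H_n\Pi_k|\le2^{\kappa+1}d_{\kappa+1}(\Phi(n,k)).\tag{4.1}$$

To see this, let $u$ be a unit row and $v$ a column with entries $\pm1$. The Schur complement formula gives

$$\det\left(\begin{bmatrix}\Pi_n\\u\end{bmatrix}\Phi(n,k)\,[\,H_k\ \ v\,]\right)=u\,[\Phi(n,k)-H_n\Pi_k]\,v.$$

Apply Lemma 2.1(a) to the left side and maximize over $u$ and $v$.

**(C4.1)** *There are a frame and a nonrandom continuous $\bar F$ such that, for each $y$,*

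$$\frac1n\sum_{k<n}\Pi_{k+1}B_k(H_ky)\to\bar F(y)\quad\text{as }n\to\infty.$$

**(C4.2)** *The ODE $\dot y=\bar F(y)$ has exactly one solution from each initial point.*

**Theorem 4.1.** *Assume (C2.1), (C3.1), (C4.1) and (C4.2). Let $y(\cdot)$ solve the ODE with $y(0)=\Pi_0X_0$. Then, for each $T$ and any $n_\epsilon\to\infty$ with $\epsilon n_\epsilon\to0$,*

$$\max_{n_\epsilon\le n\le T/\epsilon}|X_n-H_ny(\epsilon n)|\to0.\tag{4.2}$$

**Proof.** Put $y_n=\Pi_nX_n$. We have $(I-H_n\Pi_n)\Phi(n,k)=\Phi(n,k)-H_n\Pi_k$. So (2.1) and (4.1) give

$$|X_n-H_ny_n|\le2^{\kappa+1}R\,d_{\kappa+1}(\Phi(n,k))+2(1+R)[\Gamma^\epsilon(\epsilon n)-\Gamma^\epsilon(\epsilon k)].$$

Fix $h>0$ and let $n\ge n_\epsilon$. Take $k=0$ if $\epsilon n<2h$. Otherwise take $k=\lfloor(i-1)h/\epsilon\rfloor$, where $ih\le\epsilon n<(i+1)h$. Then $d_{\kappa+1}(\Phi(n,k))$ is bounded by $d_{\kappa+1}(\Phi(n_\epsilon,0))$ or by one of the finitely many $d_{\kappa+1}(\Phi[ih,(i-1)h])$. All of these tend to zero. Letting $h\to0$, we get

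$$\max_{n_\epsilon\le n\le T/\epsilon}|X_n-H_ny_n|\to0.$$

The $y_n$ satisfy (2.2) with $t_n=\epsilon n$, $M_n=I$ and $f_n(y)=\epsilon\Pi_{n+1}B_n(H_ny)$. The errors obey $|e_n|\le\epsilon\beta_n\omega_R(|X_n-H_ny_n|)$, so the recursion is admissible by Lemma 2.3. By Lemma 2.4 and (C4.1), every limit of $y^\epsilon$ solves the ODE. Under (C4.2), solutions depend continuously on the initial point. Hence $y^\epsilon$ is uniformly close on $[0,T]$, in probability, to the solution which starts at $y^\epsilon(0)=\Pi_0X_0$. Q.E.D.

**Remark.** This contains [1, Theorem 3.1]. After the truncation made in that proof, (C2.1) holds with $\beta_n=\text{constant}\cdot(1+|\tilde\xi_n|)$, in the notation of [1]. By [1, Lemma 2.1], $\Phi(n,k)$ converges to a matrix $H\Pi_k$, where $H$ is a column of $q$ copies of $I_r$. This is a frame of order $r$, and (C3.1) holds. Condition (C4.1) is the averaging statement proved in [1], with the state frozen.

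**Stationary data.** For stationary data, the hypotheses on the network can be dropped altogether. We extend the data to all $n\in\mathbb Z$.

**Theorem 4.2.** *Let $\{A_n,B_n,\beta_n\}$ be stationary and ergodic, where $B_n$ has size $\beta_n$ and $E\beta_0<\infty$. Let $\kappa$ be the largest $k$ such that, w.p.1, every $\Phi(n,0)$ has $k$ rows with pairwise disjoint supports. Then (C3.1) and (C4.1) hold, with convergence w.p.1. If (C4.2) holds, as it does when the $\omega_R$ are linear, then (4.2) holds w.p.1.*

**Proof.** *Part 1.* By Lemma 2.1(b), there are $m$ and $\theta<1$ such that $P\{d_{\kappa+1}(\Phi(m,0))\le\theta\}>0$. By the ergodic theorem, the times $n$ with $d_{\kappa+1}(\Phi(n+m,n))\le\theta$ have a positive density in both directions. So the number of disjoint strings of this kind in $\Phi[t,s]$ tends to infinity. By Lemma 2.1(a), w.p.1, (C3.1) holds for all $s<t$. In the same way, $d_{\kappa+1}(\Phi(n,k))\to0$ w.p.1 as $n\to\infty$ for fixed $k$, and as $k\to-\infty$ for fixed $n$.

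*Part 2.* Fix a sample point. Let $U_l$ select $\kappa$ rows of $\Phi(l,-l)$ with disjoint supports. Let $V_l$ be an $N\times\kappa$ zero-one stochastic matrix which assigns the $a$th support to column $a$. Then $U_l\Phi(l,-l)V_l=I$. Limits of $\Phi(n,-l)V_l$ and $U_l\Phi(l,n)$ along a diagonal subsequence of $l$ give a frame $(H_n,\Pi_n)$ on $\mathbb Z$.

Let $(H_n',\Pi_n')$ be another frame on $\mathbb Z$. The stochastic matrices $g=\Pi_nH_n'$ and $g'=\Pi_n'H_n$ do not depend on $n$. Let $k\to-\infty$ in $H_n'=\Phi(n,k)H_k'$, and let $n\to\infty$ in $\Pi_k'=\Pi_n'\Phi(n,k)$. By (4.1), $H_n'=H_ng$ and $\Pi_k'=g'\Pi_k$. Hence $g'g=I$, so $|\det g|=1$, and $g$ is a permutation by Lemma 2.1(c). There are thus exactly $\kappa!$ frames.

*Part 3.* A Borel set with finite sections is a countable union of Borel graphs [20, Theorem 18.10], so the frames can be enumerated measurably. Choose one uniformly at random. The shift maps the frames of a sample path bijectively onto those of the shifted path. Therefore $\{A_n,B_n,H_n,\Pi_n\}$ is stationary.

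By the ergodic theorem, the averages in (C4.1) converge w.p.1 for rational $y$. This holds for each of the $\kappa!$ frames, since each is chosen with positive probability. The averages have size $n^{-1}\sum_{k<n}\beta_k$. So they converge for all $y$, to a function of size $E\beta_0$. The finite set of limit functions is a shift invariant function of the data, and hence is nonrandom. Fix a member $\bar F$ of this set, and select a frame which yields it.

For almost every sample point, the data, regarded as nonrandom, now satisfy (C2.1), (C3.1) and (C4.1). Apply Theorem 4.1 at that point. Q.E.D.

## 5. Gain Dependent Data: Classification of the Limits

The law of the data may now depend on $\epsilon$ in any way, subject to the following.

**(C5.1)** *$X_0$ is nonrandom. For each $\epsilon$ there are random integers $0=\rho_0<\rho_1<\cdots$ such that the cycles $\{(A_n,B_n):\rho_i\le n<\rho_{i+1}\}$, together with their lengths, are i.i.d. There are constants $c=c_\epsilon\to\infty$ such that $\epsilon\rho_{\lfloor tc\rfloor}\to t$ for each $t$.*

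All i.i.d. data satisfy the cycle condition, with $\rho_i=i$. It also covers modulation by a Markov chain whose returns to its initial state obey the stated law of large numbers.

A *generator* is a square matrix with nonnegative off-diagonal entries and zero row sums. Let $Q$ be a $\kappa\times\kappa$ generator. Let $\Lambda$ be a measure on the $\kappa\times\kappa$ stochastic matrices other than $I$, with $\int|M-I|\,\Lambda(dM)<\infty$. Let $\mathcal N$ be a Poisson measure with intensity $dt\,\Lambda(dM)$, independent of $y(0)$. The limit equation will be

$$dy=[\bar F(y)+Qy]\,dt+\int(M-I)\,y(t-)\,\mathcal N(dt,dM).\tag{5.1}$$

This is (2.3) with $f=\bar F$ and $L(t)=Qt+\int_0^t\!\int(M-I)\,\mathcal N(ds,dM)$. If $\bar F$ is locally Lipschitz with linear growth, Gronwall's inequality gives uniqueness for each path of $L$, and $y$ is a Markov process. The $\bar F$ below has these properties when the $\omega_R$ are linear.

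**Theorem 5.1.** *Assume (C2.1) and (C5.1). Each subsequence has a further subsequence along which there is a reduction, of some order $\kappa$, with the following properties.*

(a) *$H_j=H$ and $\Pi_j=\Pi$ are nonrandom and do not depend on $j$ or $\epsilon$.*

(b) *$y^\epsilon\Rightarrow y$, where $y$ solves (5.1) for some nonrandom $\bar F,Q,\Lambda$. In particular, (3.1) holds, and the interpolation of $\{X_{\tau_j}\}$ converges weakly to $Hy$ in $D[0,\infty)$.*

(c) *There is a nonrandom probability $\lambda$ on the $N\times\kappa$ stochastic matrices such that, for each $t$ and each continuous $\psi$,*

$$\epsilon\sum_{n<t/\epsilon}\psi(X_n)\Rightarrow\int_0^t\!\!\int\psi(Gy(s))\,\lambda(dG)\,ds.$$

*Conversely, every equation (5.1) with $\bar F$ locally Lipschitz and of linear growth is the limit equation for some i.i.d. data with $N=\kappa$.*

We first treat the reduced recursion.

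**Lemma 5.1.** *Assume (C2.1). Let (2.2) be admissible, with the $(M_j,f_j)$ i.i.d. and independent of $y_0$. Suppose that, for some $\delta=\delta_\epsilon\to0$, we have $E|M_0-I|=O(\delta)$ and $t_{\lfloor t/\delta\rfloor}\to t$ for each $t$. Then, along a subsequence, $F^\epsilon(t,y)\to t\bar F(y)$ and $y^\epsilon$ converges weakly to a solution of (5.1), with $\bar F,Q,\Lambda$ nonrandom.*

**Proof.** Write $M=I+\varrho U$, where $\varrho=|M-I|$ and $U$ is a generator of norm one. In the coordinates $(\varrho,U)$, the measures $\delta^{-1}|M-I|\,P\{M_0\in dM\}$ are bounded and are carried by a compact set. Let $\mu$ be their limit along a subsequence. Let $Q=\int_{\varrho=0}U\,d\mu$, and let $\Lambda$ be the image of $\varrho^{-1}1_{\{\varrho>0\}}\mu$ under $(\varrho,U)\mapsto I+\varrho U$.

For a linear functional $\theta$, the function $(e^{i\varrho\theta(U)}-1)/\varrho$ extends continuously to $\varrho=0$. Hence

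$$\delta^{-1}E\big[e^{i\theta(M_0-I)}-1\big]\to i\theta(Q)+\int\big(e^{i\theta(M-I)}-1\big)\Lambda(dM).\tag{5.2}$$

By (A4), the random walk $\sum_{j<\lfloor t/\delta\rfloor}(M_j-I)$ converges weakly to the Lévy process $L$ defined above. The process $L^\epsilon$ differs from this walk by a time change tending to the identity. So $L^\epsilon\Rightarrow L$, and Lemma 2.4 applies. The independence of $y(0)$ and $L$ passes to the limit.

For each $y$, the limit $F(\cdot,y)$ is also a limit of random walks, and so has stationary independent increments. Its paths are absolutely continuous. By (A4), it is linear and nonrandom. Q.E.D.

**Proof of Theorem 5.1.** *Part 1. One idempotent occurs frequently.* Call a run of consecutive cycles a *string*, and let $\Psi(t)$ be the product over the first $\lfloor tc\rfloor$ cycles. The products over single cycles are i.i.d. Theorem 3.2, with $1/c$ in place of $\epsilon$, gives a subsequence and a $\kappa$ such that (3.3) holds for $\Psi(t)$.

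Fix an integer $l\ge2N$. Cover $\mathcal Z_\kappa$ by $K_l$ balls of radius $1/l$ with centers in $\mathcal Z_\kappa$. Choose $t$ so small that

$$Ct\le1/8,\qquad(1-1/(2K_l))^{\lfloor1/(lt)\rfloor}\le1/l.$$

Apply Lemma 2.2, with $\eta=1/l$, to the cycle indices $\lfloor atc/p\rfloor$, $0\le a\le p$. By (3.3), for small $\epsilon$ and with probability at least $1/2$, all the candidate products have $d_{\kappa+1}<1/2<d_\kappa$. On this event the idempotent has rank $\kappa$.

Fix such an $\epsilon=\epsilon_l<\epsilon_{l-1}$, with $c\ge l^2$. For one of the centers, say $Z_l$, the first $\lfloor tc\rfloor$ cycles contain a string whose product is within $2/l$ of $Z_l$ with probability at least $1/(2K_l)$. By independent repetition, the first $\lfloor c/l\rfloor$ cycles contain such a string with probability at least $1-1/l$.

Pass to a subsequence of $\{\epsilon_l\}$ along which $Z_l\to Z=H\Pi\in\mathcal Z_\kappa$. Put $\eta=2/l+|Z_l-Z|$, and call a string *good* if its product is within $\eta$ of $Z$. Then $\eta\to0$, $\eta c\to\infty$, and

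$$P\{\text{the first }\lfloor\eta c\rfloor\text{ cycles contain a good string}\}\ge1-\eta.\tag{5.3}$$

*Part 2. Independent stages.* Let $\delta\to0$ so slowly that $\eta/\delta\to0$ and $E[1-d_\kappa(\Psi(2\delta))]=O(\delta)$. This is possible by (3.3).

A *search* reads cycles until those which it has read first contain a good string. The shortest such string is taken as a window. Begin with a search. Then alternate *pauses* of $\lfloor\delta c\rfloor$ cycles with new searches. A pause and the following search form a *stage*. Since searches end at stopping times, the stages are i.i.d. and independent of the initial search. Put $H_j=H$ and $\Pi_j=\Pi$.

By (5.3), the mean number of cycles in a search is at most $\eta c/(1-\eta)=o(\delta c)$. The convergence in (C5.1) is locally uniform by monotonicity. It follows that $\epsilon\tau_{\lfloor t/\delta\rfloor}\to t$, which gives (R1).

The cycles in the pauses, read in order, have the law of the original sequence of cycles. So the total rescaled length of the first $\lfloor t/\delta\rfloor$ pauses also tends to $t$. The searches therefore take a vanishing total rescaled time. Together with $\eta/\delta\to0$, this gives (R2).

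Outside an event of probability at most $2\eta$, the first two windows lie within the first $\lfloor2\delta c\rfloor$ cycles. As in Part 1 of the proof of Theorem 3.1, we then have $|\det M_0|\ge d_\kappa(\Psi(2\delta))-2\kappa\eta$. Let $g_j$ be a permutation nearest to $M_j$. By Lemma 2.1(c),

$$E|M_0-g_0|=O(\delta).\tag{5.4}$$

*Part 3. Removing the permutations.* We keep the labels fixed and wait until the frequently occurring permutations cancel. Take a subsequence along which each $P\{g_0=g\}/\delta$ converges in $[0,\infty]$. Let $\mathcal S$ be the set of $g$ with an infinite limit, and let $\mathcal G$ be the group which it generates. Redefine $g_j=I$ whenever $g_j\notin\mathcal G$. This event has probability $O(\delta)$, so (5.4) still holds.

For small $\epsilon$, the walk $g_{j-1}\cdots g_0$ is irreducible on $\mathcal G$, and its invariant law is uniform. Let $0=\nu_0<\nu_1<\cdots$ be its visits to $I$. Let $u(g)$ be the mean time needed to reach $I$ from $g$, with $u(I)=0$. The mean return time is the order of the group:

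$$\#\mathcal G=E\nu_1=1+\sum_gP\{g_0=g\}\,u(g).$$

Hence $u(g)=o(1/\delta)$ for $g\in\mathcal S$. The mean time from $gg'$ to $g'$ is $u(g)$, so $u(gg')\le u(g)+u(g')$. Thus $\max_gu(g)=o(1/\delta)$. By the Markov property,

$$\tfrac12E\nu_1^2\le E\sum_{j<\nu_1}(\nu_1-j)\le(1+\max_gu(g))\,E\nu_1=o(1/\delta).$$

With $\delta'=\delta\,\#\mathcal G$, Chebyshev's inequality now gives $\delta\nu_{\lfloor t/\delta'\rfloor}\to t$.

Keep only the windows numbered $\nu_0,\nu_1,\dots$. The new stages are again i.i.d. and independent of the initial search, and the new times satisfy $t_{\lfloor t/\delta'\rfloor}\to t$. Since $g_{\nu_1-1}\cdots g_0=I$, (3.2) and Wald's identity yield

$$E|M_{\nu_1,0}-I|\le E\sum_{j<\nu_1}(|M_j-g_j|+\eta)=O(\delta').$$

So the kept windows form a reduction. Each new pair $(M_j,f_j)$ is a function of one new stage, and $y_0$ is a function of the initial search. Theorem 3.1(b) and Lemma 5.1 now give (a) and (b).

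*Part 4.* Let $\varphi$ be continuous on the compact set of $N\times\kappa$ stochastic matrices. The increments of $\epsilon\sum_{\tau_0\le n<t/\epsilon}\varphi(G_n)$ between the times $t_j$ are i.i.d., and its limits are Lipschitz continuous. As in Lemma 5.1, the limits are linear and nonrandom. Use a countable dense set of $\varphi$ and the Riesz representation theorem. This gives a subsequence and a probability $\lambda$ such that the limit is $t\int\varphi\,d\lambda$ for all $\varphi$. Now (c) follows from (3.1), on approximating $y$ by step functions as in Lemma 2.4.

*Part 5. The converse.* Take $B_n=\bar F$. Let the law of $A_n$ be $\epsilon\Lambda$ restricted to $\{|M-I|>\sqrt\epsilon\}$, with the remaining mass placed at $I+\epsilon Q$. The first piece has mass $O(\sqrt\epsilon)$, so for small $\epsilon$ this is a law on the stochastic matrices. Then (1.1) is itself an admissible recursion (2.2), and (5.2) holds with $\delta=\epsilon$ and the given $Q,\Lambda$. By Lemma 2.4 and uniqueness, the interpolated iterates converge weakly to the solution of (5.1). Q.E.D.

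## 6. Positive Self-Weights: The Groups and the Drift

We return to $q$ processors with local observations, and keep the lower bound on self-weights used in [1]. The groups then do not move, and they can be computed.

**(C6.1)** *$A_n=W_n\otimes I_r$, where $W_n$ is a $q\times q$ stochastic matrix whose diagonal entries are at least a fixed $\alpha_0>0$. Also $B_n(X)=(b_n^1(X^1),\dots,b_n^q(X^q))$. For each $\epsilon$ the data are i.i.d., $X_0$ is nonrandom, and $Eb_0^i(x)\to\bar b^i(x)$ for each $x$.*

In this section $\Phi$ denotes products of the $W_n$, and matrices act blockwise on columns of $r$-vectors.

**Definitions.** Let $\bar W=EW_0$ and let $u$ be the uniform probability row. Let $\pi$ be the probability row which solves

$$\pi=\epsilon u+(1-\epsilon)\pi\bar W.\tag{6.1}$$

Take a subsequence along which $\pi\to\bar\pi$ and each $\pi_i\bar W_{il}/\epsilon$ converges in $[0,\infty]$. Join $i$ and $l$ if this limit is infinite in at least one direction. The *groups* $\mathcal C_1,\dots,\mathcal C_\kappa$ are the connected components which have positive $\bar\pi$-mass. For $i\in\mathcal C_a$, put $w_i=\bar\pi_i/\bar\pi(\mathcal C_a)$.

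**Theorem 6.1.** *Assume (C2.1) and (C6.1). Along a further subsequence there are processes $y^\epsilon=(y^{\epsilon,1},\dots,y^{\epsilon,\kappa})$ such that, for each $T$,*

$$\epsilon\sum_{n\le T/\epsilon}|X_n^i-y^{\epsilon,a}(\epsilon n)|\to0,\qquad i\in\mathcal C_a,\tag{6.2}$$

*and $y^\epsilon$ converges weakly to a solution of (5.1), for some $Q$ and $\Lambda$, with*

$$\bar F^a(y)=\sum_{i\in\mathcal C_a}w_i\,\bar b^i(y^a).\tag{6.3}$$

**Proof.** By (6.1),

$$\pi\bar W^m\le(1-\epsilon)^{-m}\pi,\qquad|\pi\bar W^m-\pi|\le2\epsilon m.\tag{6.4}$$

*Part 1. Agreement within a group.* Let $x\in[0,1]^q$. The variance of $x$ under the $i$th row of $W_0$ is at least $\alpha_0\sum_l(W_0)_{il}(x_i-x_l)^2$. With (6.4), this gives

$$E\sum_i\pi_i(W_0x)_i^2\le\sum_i\pi_ix_i^2+2\epsilon-\alpha_0\sum_{i,l}\pi_i\bar W_{il}(x_i-x_l)^2.$$

Apply this to $x(n)=\Phi(n,0)x$ and sum over $n$. For $\epsilon\le1$,

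$$\sum_{i,l}\frac{\pi_i\bar W_{il}}\epsilon\cdot\epsilon\sum_{n\le T/\epsilon}E\,(x_i(n)-x_l(n))^2\le\frac{2T+3}{\alpha_0}.$$

Let $v(S)$ be the largest $\ell_1$ distance between two rows of $S$ which belong to the same group. Taking unit vectors for $x$ and following paths of joined pairs, we get $\epsilon\sum_{n\le T/\epsilon}E\,v(\Phi(n,0))\to0$.

Let $v_n$ be the largest $|X_n^i-X_n^l|$ with $i,l$ in the same group. By (2.1), for $m\le n$,

$$v_n\le R\,v(\Phi(n,n-m))+2(1+R)[\Gamma^\epsilon(\epsilon n)-\Gamma^\epsilon(\epsilon n-\epsilon m)].$$

Average over $m\le h/\epsilon$ and sum over $h/\epsilon\le n\le T/\epsilon$, using stationarity. For smaller $n$, use $v_n\le2R$. Letting $\epsilon\to0$ and then $h\to0$ yields

$$\epsilon\sum_{n\le T/\epsilon}v_n\to0.\tag{6.5}$$

*Part 2. Leakage from a group.* Let $\bar\Pi$ be the $\kappa\times q$ matrix whose $a$th row is $w$ on $\mathcal C_a$ and zero elsewhere. Let $J$ be a $q\times\kappa$ zero-one stochastic matrix with $J_{ia}=1$ for $i\in\mathcal C_a$. Define

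$$\ell(n,k)=\sum_a\sum_{l\notin\mathcal C_a}(\bar\Pi\Phi(n,k))_{al}.$$

Let $\ell_0(n,k)$ be the part of this sum in which $l$ belongs to no group.

For small $\epsilon$, each row of $\bar\Pi$ is at most a constant times $\pi$. By (6.4), the same is true of $\bar\Pi\bar W^m$ for $m\le T/\epsilon$. Under $\pi$, the one-step flow out of a component is $O(\epsilon)$, and the mass outside all the groups tends to zero. Therefore

$$E\,\ell(k+m,k)\le C\epsilon m,\qquad\max_{m\le T/\epsilon}E\,\ell_0(k+m,k)\to0.\tag{6.6}$$

The first bound holds for all $m$, since it is trivial when $\epsilon m\ge1$.

*Part 3. The reduced recursion.* Fix $\delta>0$. Mark each $n\ge0$ with probability $p=\epsilon/\delta$, independently of everything else. Let $n_0<n_1<\cdots$ be the marked times. Put $t_j=\epsilon n_j$ and $y_j=\bar\Pi X_{n_j}$, and define

$$M_j=\bar\Pi\Phi(n_{j+1},n_j)J,\qquad f_j(y)=\epsilon\sum_{n=n_j}^{n_{j+1}-1}\bar\Pi\Phi(n_{j+1},n+1)B_n(Jy).$$

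The $(M_j,f_j)$ are i.i.d. and independent of $y_0$. By (6.6), $E|M_0-I|\le2C\delta$.

For $n_j\le n<n_{j+1}$, let $\Delta_n=\max_a\max_{i\in\mathcal C_a}|X_n^i-y_j^a|$. From (2.1) and the local form of $B_n$,

$$\Delta_n\le v_n+v_{n_j}+2R\,\ell(n,n_j)+(1+R)\gamma_j,$$

$$|e_j|\le v_{n_j}+2R\,\ell_0(n_{j+1},n_j)+\epsilon\sum_{n=n_j}^{n_{j+1}-1}\beta_n\big[\omega_R(\Delta_n)+2(1+R)\,\ell(n_{j+1},n+1)\big].$$

Consider these terms up to rescaled time $T$. Given the data, the mean of $\sum_jv_{n_j}$ is $p\sum_nv_n$. So, for fixed $\delta$, (6.5) gives $\sum_jv_{n_j}\to0$, and (6.6) gives $\sum_j\ell_0(n_{j+1},n_j)\to0$. For each $n$, the variables $\ell(n,n_j)$ and $\ell(n_{j+1},n+1)$ have mean at most $C\delta$. The largest gap $t_{j+1}-t_j$ and $\max_j\gamma_j$ tend to zero when $\epsilon\to0$ and then $\delta\to0$.

Now let $\delta\to0$ slowly enough with $\epsilon$. Then $\epsilon\sum_n\Delta_n\to0$, which gives (6.2). By Lemma 2.3, $\sum_j|e_j|\to0$. Also $t_{\lfloor t/\delta\rfloor}\to t$ by Chebyshev's inequality. So Lemma 5.1 applies.

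*Part 4. The drift.* Let $k=\lfloor1/\delta\rfloor$ and $\zeta_n=|B_n(Jy)|$. The sum $\sum_{j<k}f_j(y)$ tends to $\bar F(y)$. Its norm is at most $Kt_k+\epsilon\sum_{n<n_k}(\zeta_n-K)^+$. The variable $t_k$ has a bounded second moment. The second term has mean $Et_k\cdot E(\zeta_0-K)^+$, which is small for large $K$ and small $\epsilon$ by (C2.1). Hence the means converge too, and

$$\bar F(y)=\lim\delta^{-1}Ef_0(y)=\lim\bar\Pi\,\Theta\,EB_0(Jy),\qquad\Theta=p\sum_{m\ge0}(1-p)^m\bar W^m.$$

By (6.4), $|\pi\Theta-\pi|\le2\delta$, so $\bar\pi\Theta\to\bar\pi$. The row $\bar\pi$ is the combination of the rows of $\bar\Pi$ with the positive weights $\bar\pi(\mathcal C_a)$. By (6.6), the $a$th row of $\bar\Pi\Theta$ has mass at most $C\delta$ outside $\mathcal C_a$. Restricting $\bar\pi\Theta\to\bar\pi$ to each group thus gives $\bar\Pi\Theta\to\bar\Pi$. This proves (6.3). Q.E.D.

## 7. Discussion and Examples

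**A relay.** Let $q=3$, and let all averages be taken with equal weights. At each step, processor 1 averages with processor 3 with probability $\sqrt\epsilon$. Processor 3 averages with processor 2 with probability $\sqrt\epsilon$, and otherwise with processor 1. Processor 2 receives nothing.

Every link is used many times per unit of rescaled time, and these links form a network rooted at processor 2. One might expect all three processors to follow the ODE of processor 2. But (6.1) gives $\bar\pi=(4/9,5/9,0)$ and $\pi_3\sim\sqrt\epsilon\,\pi_1$. So the groups are $\{1,3\}$ and $\{2\}$, and the limit has two components, with drifts $\bar b^1$ and $\bar b^2$.

**Exchanging states.** Let $N=2$ and $B_n(X)=(b(X^1),b(X^2))$. Let the $A_n$ be i.i.d., equal to the transposition with probability $p\in(0,1)$ and to $I$ otherwise. Then $H_n=\Pi_n=\Phi(n,0)$ is a frame, and the limit ODE is

$$\dot y_1=(1-p)b(y_1)+p\,b(y_2),\qquad\dot y_2=p\,b(y_1)+(1-p)b(y_2).$$

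For $b(x)=-x$ and $p>1/2$, a nonzero difference $y_1-y_2$ grows exponentially, although $EA_0$ is positive and doubly stochastic. So the condition on self-weights cannot be removed from Theorem 6.1. Theorems 4.2 and 5.1 do not need it.

**Limitations.** The results concern a fixed dimension and bounded intervals of rescaled time. They do not replace the long run and rate of convergence results which [1] and [3]–[6] obtain for connected networks. Subsequences are unavoidable when the law of the data depends arbitrarily on $\epsilon$. Under the mixing condition of Theorem 3.2 alone, we obtain (2.3) but do not identify the law of $(L,f)$. Finally, (C3.1) and (C3.2) can fail when the number of groups changes with time, for example when a connected network is switched off at step $\lfloor1/\epsilon\rfloor$.

## Appendix. Facts on Weak Convergence

**(A1)** Let $w'_T(x,h)$ be the Skorohod modulus of $x$ on $[0,T]$. A sequence $x^\epsilon$ is tight in $D[0,\infty)$ if and only if, for each $T$, $\sup_{t\le T}|x^\epsilon(t)|$ is tight and $\lim_{h\to0}\limsup_\epsilon P\{w'_T(x^\epsilon,h)>\eta\}=0$ for all $\eta>0$. For each $x\in D[0,\infty)$, the paths $x(h\lfloor\cdot/h\rfloor)$ converge to $x$ in $D[0,\infty)$ as $h\to0$ [18, Sections 12 and 16].

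**(A2)** Weakly convergent random elements of a Polish space can be realized so that they converge w.p.1. Other variables defined along with them can be carried to the new probability space with the same joint laws [19, Theorems 4.30 and 6.10].

**(A3)** Random measures on $[0,\infty)$ are relatively compact in law, for the vague topology, if their masses on each compact set are tight. Along a convergent sequence, the masses of the intervals $[0,t]$ converge jointly in law for those $t$ which are w.p.1 not atoms of the limit [19, Chapter 16].

**(A4)** Let $S^\epsilon$ be random walks, let $\delta\to0$, and let $L$ be a Lévy process. If $S^\epsilon_{\lfloor1/\delta\rfloor}\Rightarrow L(1)$, then $S^\epsilon_{\lfloor\cdot/\delta\rfloor}\Rightarrow L$ in $D[0,\infty)$ [19, Theorem 16.14]. A continuous Lévy process is a Brownian motion with drift [19, Theorem 13.4]. If it also has locally bounded variation, it is therefore linear and nonrandom.
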